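# The Expressive Power of Normalization Layers via Basis Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Giannou, Rajput and Papailiopoulos showed that a frozen random ReLU network of width $d^2$ can compute any network of width $d$ and half its depth, once its normalization parameters are tuned. They also gave a deep version and a randomly sparsified version. Their proofs go through the rank of Khatri–Rao products and, in the sparse case, a singular value estimate of Basak and Rudelson. We give short proofs built on one elementary step: in a basis of matrices, a matrix unit can be exchanged for the random rank-one matrix of a neuron. Beyond basic linear algebra and probability, we quote only Hall's marriage theorem. The argument also lowers the required density of weights from order $\sqrt{\log d/d}$ to the optimal order $\log d/d$, as those authors conjectured.

## 1 Introduction

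A normalization layer gives each neuron two trainable numbers, a scale and a shift. Frankle et al. (2021) found that training these numbers alone, on top of random weights, gives accuracy well above chance. Giannou et al. (2023) supplied an explanation: a large enough random network can be tuned in this way to equal a prescribed network exactly.

Their construction uses the shifts to keep the ReLUs of a layer active, which leaves a linear system for the scales. The work lies in showing that this system is solvable, and they develop separate machinery for wide, deep and sparse networks. This paper starts from the following question:

> *Is there one elementary reason why the scales can always be solved for?*

Suppose that hidden neuron $s$ has incoming weights $v_s$, outgoing weights $u_s$ and scale $\gamma_s$. Let $U$ have columns $u_s$, let $V$ have rows $v_s^\top$, and let $\Gamma=\operatorname{diag}(\gamma_s)$. The linearized pair of layers has matrix

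$$U\Gamma V=\sum_s \gamma_s\,u_sv_s^\top. \tag{1}$$

So we need the matrices $u_sv_s^\top$ to form a basis. We start from the standard basis and bring the neurons in one at a time. A neuron can replace the matrix unit in position $(a,b)$ as soon as it has a random connection from input $b$ and a random connection to output $a$. Its other connections may be absent, so the same step handles sparse networks.

**Our contributions.** The main theorem of Giannou et al. is stated informally in their introduction and formally as their Theorems 1–3. We reprove these under the same numbers.

**Theorem (Informal).** *Let $g$ be a ReLU network of width $d$ and depth $l$. Tuning scales and shifts makes each of the following random networks equal to $g$ on the unit ball:*

1. *almost surely, a network of width $d^2$ and depth $2l$;*
2. *almost surely, a network of width $dk$ and depth $(\lceil d/k\rceil+1)l$ with suitably ordered skip connections, for any $1\le k\le d$;*
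3. *with high probability, the network of item 1 with only an $O(\log(ld)/d)$ fraction of its weights kept.*

The order in item 2 matters only when a target matrix has a zero block of columns. The earlier proof assumes that there is no such block. We cover that case too, and show that the statement is false without some proviso.

The table lists what the new proofs replace. The earlier proof of Theorem 1 was already fairly short, and the savings are largest for Theorems 2 and 3.

| | Giannou et al. (2023) | This paper |
|---|---|---|
| Wide | Vectorization, a Khatri–Rao determinant, zero sets of polynomials | Basis exchange |
| Deep | Kronecker mixed-product identities, with null-space and cofactor arguments at each layer | Basis exchange, then Cramer's rule at a point where all inner weight matrices are the identity |
| Sparse | Boolean determinants, comparison with i.i.d. columns, the theorem of Basak and Rudelson (2021), probability amplification | Basis exchange and two rounds of Hall's theorem |

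### 1.1 Related Work

The architectures, the linearization by large shifts, and the last-to-first order of solving the deep case are all taken from Giannou et al. (2023). Burkholz (2024) extended their result to convolutional networks and other activations, and improved the number of features required. Williams et al. (2024) studied random networks in which only the biases are learned.

Independence of the matrices in (1) is the same as full column rank of a Khatri–Rao product. For dense random factors this goes back to Jiang et al. (2001). Subramaniam et al. (2019) and Giannou et al. prove it by evaluating a determinant at the matrix units, which are also our starting basis. Basis exchange is due to Steinitz, and testing a fresh random vector against a normal vector is standard in random matrix theory. Randriambololona (2015) studied independence of random rank-one matrices over finite fields.

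The link between generic rank and matchings is classical (Edmonds, 1967), and Wang et al. (2018) applied it to sparse random codes. Our Lemma 2 is a crude form of a theorem of Erdős and Rényi (1964). The closest precedent for our sparse argument is Anandkumar et al. (2013), who recursively construct "perfect $n$-gram matchings" for Khatri–Rao powers of one sparse matrix. Our two rounds are an analogue for two independent matrices, in which every index pair must be used. Ji et al. (2022) investigated the rank of sparse random Khatri–Rao products empirically.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma$ for the coordinatewise ReLU. The matrix unit $E_{ab}$ has a one in position $(a,b)$ and zeros elsewhere. Matrices carry the entrywise inner product, so $\langle H,uv^\top\rangle=u^\top Hv$.

**Random weights.** A random variable is *continuous* if it takes each value with probability zero. In a *random* matrix or network, all weights are independent and continuous. They need not be bounded or identically distributed.

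**Normalization.** As in Giannou et al., the normalizing means and variances are constants and are absorbed into the tunable parameters. Before its activation, a layer therefore computes $y\mapsto\Gamma Wy+\beta$. The matrix $W$ is frozen, while the diagonal matrix $\Gamma$ and the vector $\beta$ are tunable.

**Definition (Target and equivalence).** A *target* is a function

$$g=g_l\circ\sigma\circ\cdots\circ\sigma\circ g_1,\qquad g_j(y)=T_jy+t_j,$$

with arbitrary $T_j\in\mathbb R^{d\times d}$ and $t_j\in\mathbb R^d$. Any normalization parameters of the target are included in $T_j$ and $t_j$. We write $f\equiv g$ if $f(x)=g(x)$ whenever $\|x\|\le1$.

## 3 Main Results

The *wide network* is $f=f_l\circ\sigma\circ\cdots\circ\sigma\circ f_1$, where

$$f_j(y)=\Gamma'_jU_j\,\sigma(\Gamma_jV_jy+\beta_j)+\beta'_j$$

and $V_j\in\mathbb R^{d^2\times d}$, $U_j\in\mathbb R^{d\times d^2}$ are random. It has depth $2l$ and width $d^2$.

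**Theorem 1.** *Almost surely, for every target $g$ one can compute scales and shifts of the wide network such that $f\equiv g$.*

Targets of low rank need less width.

**Corollary 1.** *Almost surely, a random four-layer network with layer widths $dr,r,dr,d$ can be tuned to be equivalent to any map $x\mapsto Tx+t$ with $\operatorname{rank}T\le r$.*

The second architecture trades width for depth. Fix $k\in[d]$ and let $m=\lceil d/k\rceil$. Cut $y\in\mathbb R^d$ into chunks $y_1,\dots,y_m\in\mathbb R^k$. Cut a target matrix $T$ into the corresponding blocks $T^{(i)}\in\mathbb R^{d\times k}$, so that $Ty=\sum_iT^{(i)}y_i$. If $k\nmid d$, first pad $y$ with zeros and $T$ with columns of ones.

A *module of width $n$* is the map $F$ defined by

$$L_0=0,\qquad L_i=\Gamma_iW_i\big(\sigma(L_{i-1})+A_iy_i\big)+\beta_i\quad(i\in[m]),\qquad F(y)=W_{m+1}L_m,$$

where $W_i\in\mathbb R^{n\times n}$, $A_i\in\mathbb R^{n\times k}$ and $W_{m+1}\in\mathbb R^{d\times n}$ are random. The *deep network* is $f=F_l\circ\sigma\circ\cdots\circ\sigma\circ F_1$, with independent modules.

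**Theorem 2.** *Fix any target $g$. In each module, number the chunks so that those with a zero target block, if there are any, come first. Then, at width $n=dk$, almost surely one can compute scales and shifts such that $f\equiv g$. At width $n=dk+1$, the same holds for any numbering.*

Appendix A shows that the condition on the numbering cannot be dropped at width $dk$.

Finally, we thin out the wide network.

**Theorem 3.** *Keep each weight of the wide network independently with probability $p$, and set the others to zero. The conclusion of Theorem 1 then holds with probability at least*

$$1-8ld^2(1-p)^{d/2}.$$

*This is at least $1-1/d$ whenever $p\ge 2\ln(8ld^3)/d$.*

**Remark.** For $l=\operatorname{poly}(d)$, this covers the density $\Theta(\sqrt{\log d/d})$ of Giannou et al. It also proves the density $\Theta(\log d/d)$ that they conjecture after their Theorem 3. At that density the expected number of nonzero weights is $O(ld^2\log d)$, a logarithmic factor more than in the target. Appendix B shows that the order $\log d/d$ is optimal for this architecture.

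## 4 Our Techniques

The proofs are short, so we give them in full here. All three use the following lemma.

**Lemma 1 (Exchange).** *Fix a basis of $\mathbb R^{d\times k}$ that contains $E_{ab}$. Let the coordinates of $u\in\mathbb R^d$ and $v\in\mathbb R^k$ be mutually independent. Suppose that coordinate $a$ of $u$ and coordinate $b$ of $v$ are continuous. Then replacing $E_{ab}$ by $uv^\top$ almost surely gives a basis.*

*Proof.* Take $H\ne0$ orthogonal to the other members of the basis. Then $H_{ab}\ne0$, since $H$ cannot be orthogonal to the whole basis. Given the other coordinates of $v$, only one value of coordinate $b$ makes $(Hv)_a$ vanish, so $(Hv)_a\ne0$ almost surely. Given such a $v$, the same reasoning for coordinate $a$ of $u$ shows that $u^\top Hv\neq0$ almost surely. Hence $uv^\top$ lies outside the span of the other members. ∎

For independent pairs $(u_s,v_s)$ the lemma can be applied repeatedly, conditioning each time on the pairs already used.

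### 4.1 Reconstruction by a wide network

**Proof of Theorem 1.** We match $f_j$ to $g_j$, dropping the index $j$.

**Step 1 (Scales).** Start from the $d^2$ matrix units and exchange one for each of the $d^2$ neurons. By Lemma 1, the matrices $u_sv_s^\top$ almost surely form a basis of $\mathbb R^{d\times d}$. Let $\gamma_s$ be the coordinates of $T$ in this basis. Then $U\Gamma V=T$ by (1).

**Step 2 (Shifts).** As $x$ ranges over the unit ball, the input $y$ of this target layer satisfies $\|y\|\le R$ for some $R$. Set

$$\beta_s=R\,|\gamma_s|\,\|v_s\|,\qquad \Gamma'=I,\qquad \beta'=t-U\beta .$$

Then $\Gamma Vy+\beta\ge0$ coordinatewise, so

$$\Gamma'U\sigma(\Gamma Vy+\beta)+\beta'=U\Gamma Vy+t=Ty+t.$$

Composing the $l$ layers gives $f\equiv g$. The almost sure event in Step 1 does not depend on $g$. ∎

**Proof of Corollary 1.** The same two steps realize any affine map $\mathbb R^{d_1}\to\mathbb R^{d_2}$ on a bounded set, using $d_1d_2$ hidden neurons. Write $T=PQ$ with $P\in\mathbb R^{d\times r}$ and $Q\in\mathbb R^{r\times d}$. If $c$ has large entries, then $Tx+t=P\sigma(Qx+c)+(t-Pc)$ on the unit ball. Realize these two affine maps in turn. ∎

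### 4.2 Trading width for depth

Here we also use the fact that a nonzero polynomial in independent continuous variables is almost surely nonzero. To see this, view it as a polynomial in its last variable. By induction some coefficient is almost surely nonzero, and then there are only finitely many roots.

**Proof of Theorem 2.** It suffices to make one module equal to $y\mapsto Ty+t$ on a bounded set. First let $n=dk$.

**Linearization.** Whatever the scales are, we can choose $\beta_1,\dots,\beta_{m-1}$ in turn so that $L_1,\dots,L_{m-1}\ge0$ on this set. Put $C_m=W_{m+1}$ and $C_{i-1}=C_i\Gamma_iW_i$. Unrolling the recursion gives

$$F(y)=\sum_{i=1}^m C_i\Gamma_iW_iA_i\,y_i+\sum_{i=1}^m C_i\beta_i .$$

Almost surely $C_m$ has rank $d$, so $\beta_m$ can make the second sum equal to $t$. It remains to solve

$$C_i\,\Gamma_i\,W_iA_i=T^{(i)},\qquad i=m,m-1,\dots,1. \tag{2}$$

The matrix $C_i$ involves only the scales $\Gamma_{i+1},\dots,\Gamma_m$. Taken in the order shown, each equation is therefore a square linear system for the diagonal of $\Gamma_i$. The zero blocks are reached last and are solved by $\Gamma_i=0$. From now on, $i$ ranges over the nonzero blocks.

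**One good choice of weights.** Draw auxiliary random matrices $U\in\mathbb R^{d\times n}$ and $V\in\mathbb R^{n\times k}$. By Lemma 1, the matrices $u_sv_s^\top$ almost surely form a basis.

Almost surely, every coordinate of $T^{(i)}$ in this basis is nonzero. Indeed, fix $s$ and complete $T^{(i)}\ne0$ to a basis with $n-1$ matrix units. Exchanging these units for the matrices $u_{s'}v_{s'}^\top$ with $s'\ne s$ shows that $T^{(i)}$ is outside the span of those matrices.

Fix an outcome with these properties. Then $T^{(i)}=UD_iV$ with $D_i$ diagonal and invertible. Consider the weights

$$W_{m+1}=U,\qquad W_1=\dots=W_m=I,\qquad A_i=D_iV.$$

If $C_i=U$, then (2) reads $U\Gamma_iD_iV=UD_iV$. This system is nonsingular and its solution is $\Gamma_i=I$, which gives $C_{i-1}=U$. By downward induction, all the systems are nonsingular at these weights.

**Random weights.** Solve the systems successively by Cramer's rule, treating the weights as variables. Each determinant and each scale is then a rational function of the weights. We only ever divide by determinants, and these are nonzero at the point just constructed. So all denominators, and the numerators of the determinants, can be taken to be polynomials that are nonzero at that point. These finitely many polynomials are almost surely nonzero at the random weights, where the same formulas then solve (2).

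**One extra neuron.** If $n=dk+1$, fix the last diagonal entry of every $\Gamma_i$ to be $1$ and solve for the other $dk$. In constructing the good point, condition on $(u_n,v_n)$ and expand $T^{(i)}-u_nv_n^\top$ in place of $T^{(i)}$. This matrix is almost surely nonzero, even if $T^{(i)}=0$. We obtain $T^{(i)}=UD_iV$ for every $i\in[m]$, with $D_i$ invertible and last diagonal entry $1$. The rest is unchanged. ∎

### 4.3 Reconstruction by a sparse network

To repeat the exchange in Section 4.1, we must give each neuron its own position $(a,b)$ such that its connections to output $a$ and from input $b$ were kept. We choose $a$ first and $b$ second.

A *transversal* of a $d\times d$ zero-one matrix is a set of $d$ ones in distinct rows and columns. Hall's theorem (Hall, 1935) says that a transversal exists unless, for some $r$, there are $r$ rows whose ones all lie in $r-1$ columns.

Put $q=d^2(1-p)^{d/2}$. We may assume $q\le1/2$, since otherwise the bound in Theorem 3 is negative.

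**Lemma 2.** *A $d\times d$ matrix with independent Bernoulli$(p)$ entries lacks a transversal with probability at most $4q/d$.*

*Proof.* If there is no transversal, Hall's theorem gives a zero submatrix whose side lengths add up to $d+1$. Let $h\ge1$ be its shorter side, so that it has at least $hd/2$ entries. It has at most $2\binom dh\binom d{h-1}\le2d^{2h-1}$ possible positions. The probability is thus at most

$$\sum_{h\ge1}2d^{2h-1}(1-p)^{hd/2}=\frac2d\sum_{h\ge1}q^h\le\frac{4q}d. \qquad ∎$$

**Proof of Theorem 3.** Consider one pair $U,V$. The *mask* of a matrix is the zero-one matrix that records which weights were kept.

**Step 1 (Assign outputs).** Split the $d^2$ neurons into $d$ fixed groups of size $d$. Each group gives a $d\times d$ submatrix of the mask of $U$. Choose a transversal in each, without looking at $V$. This assigns to every neuron $s$ an output $a_s$ to which it is connected. Each output is used once per group, so it is assigned to exactly $d$ neurons.

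**Step 2 (Assign inputs).** Regroup the neurons by the value of $a_s$. Each new group gives a $d\times d$ submatrix of the mask of $V$. The grouping depends only on the mask of $U$, so conditionally on that mask these submatrices have independent Bernoulli$(p)$ entries. Choose a transversal in each. This assigns to every neuron an input $b_s$ to which it is connected, and $s\mapsto(a_s,b_s)$ is a bijection onto $[d]^2$.

**Step 3 (Exchange).** Over all $l$ pairs of layers we have asked for $2dl$ transversals. By Lemma 2, the construction fails with probability at most $2dl\cdot4q/d=8lq$.

Condition on masks for which it succeeds. The weights are still independent, and the kept ones are continuous. Lemma 1 therefore lets us exchange $E_{a_sb_s}$ for $u_sv_s^\top$, one neuron at a time. These matrices almost surely form a basis, and the scales and shifts of Section 4.1 give $f\equiv g$ for every target.

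The last assertion follows from $(1-p)^{d/2}\le e^{-pd/2}$. ∎

## 5 Discussion and Future Work

In the wide network, each neuron needs only one random incoming weight and one random outgoing weight, provided that different neurons serve different entries of the target. The logarithmic factor in Theorem 3 is the cost of finding such an assignment in a random mask.

Like the sparse theorem of Giannou et al., Theorem 3 concerns the wide architecture. We have not treated sparse modules with skip connections. The exchange argument also gives no bound on the size of the scales. A quantitative version of Lemma 1 would be a first step towards understanding whether gradient methods can find them.

## Appendix A: Zero Blocks in the Deep Network

The two appendices concern sharpness and are not used in the proofs above.

Theorem 2 of Giannou et al. is stated for all targets, but its proof takes each target block to be nonzero. With random skip matrices and the chunks in their natural order, the unrestricted statement fails at width $dk$.

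Take $d=2$, $k=l=1$ and $g(x)=(x_1+2,\,2)$. The first block is nonzero and the second is zero. The module $F$ is affine in $x_2$, with coefficient $W_3\Gamma_2W_2A_2$, and $F\equiv g$ forces this coefficient to vanish. Almost surely $W_3$ is invertible and both entries of $W_2A_2$ are nonzero. Hence $\Gamma_2=0$ and $F$ is constant, a contradiction. Since $g$ is positive on the unit ball, applying a final ReLU to $F$ does not help.

## Appendix B: Optimality of the Density

Let $l=1$ and $p\le(\ln d)/(2d)$. We show that, with probability tending to one as $d\to\infty$, the target matrices that the sparse wide network can realize form a set of Lebesgue measure zero.

The number of zero columns of $U$ is binomial with mean $d^2(1-p)^d\ge(1-o(1))d^{3/2}$. By Chebyshev's inequality, it exceeds $d$ with probability tending to one. Assume that it does, and suppose that $f(x)=Tx+t$ on the unit ball.

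On some nonempty open subset of the ball, the set of active neurons is constant. Comparing linear parts there gives

$$T=\Gamma'\sum_{s:\,u_s\ne0}\tilde\gamma_s\,u_sv_s^\top,\qquad \tilde\gamma_s\in\{0,\gamma_s\}.$$

The right side is a polynomial in the $d$ diagonal entries of $\Gamma'$ and fewer than $d^2-d$ numbers $\tilde\gamma_s$. A polynomial map in fewer than $d^2$ variables has an image of measure zero in $\mathbb R^{d\times d}$, which proves the claim.
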